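# Finding the bandit without the graph: Search-and-stop with hidden precedence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential search-and-stop, an agent spends a budget $B$ looking for objects hidden in independent copies of a directed acyclic graph on $n$ vertices. A vertex can be examined only after its in-neighbors. We ask what happens when the agent is *not given the graph*, and an attempt made too early is paid for but fails silently. For unit costs, we show that the minimax regret against an oracle that knows everything is $\widetilde\Theta(\min\{B/J^\star,\ \sqrt B+nJ^\star\})$, where $J^\star$ is the oracle's cost per object found. The term $\sqrt B$ is unavoidable even when the graph is known, so hiding the graph has only an additive price, up to logarithmic factors. The upper bound also holds for unknown random costs with comparable means. Our policy repeats vertices within a round. Without repetitions, the price is factorial in $J^\star$.

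## 1 Introduction

We consider an agent who faces a stream of independent search instances. In each, a *hider* occupies a random vertex of a directed acyclic graph (DAG), whose arcs say which vertices must be examined before which. The agent can give up on an instance at any time, and wants to collect as many hiders as its budget $B$ allows.

Perrault, Perchet and Valko (2019) introduced this problem as *sequential search-and-stop*. They showed that the best cost per hider, $J^\star$, is attained by truncating an optimal single-machine schedule. For an unknown hider distribution, they obtained regret $O(\sqrt n(1+n/J^\star)\sqrt{T_B\log T_B})$, where $T_B\ge 2B/n$ is their bound on the number of rounds.

Their agent knows the graph. Constraints are likewise known in recent near-optimal semi-bandit algorithms for stochastic optimization and sequential testing (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). Here we hide the graph, and we do not tell the agent when it violates a constraint. A missing prerequisite then looks exactly like an empty vertex. Semi-bandit estimates become biased, and treating each ordering as a separate arm gives factorially many arms.

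**Motivation.** One application proposed by Perrault et al. is advertising, where a conversion requires several actions in a suitable order. Nothing stops an advertiser from sending an offer before the message that would make it effective, and nobody reports the mistake. Similarly, a repair may have no effect because of a preparatory step that the technician did not know about. In both cases the precedence constraints must themselves be learned.

**Related settings.** The closest feedback model we know is the dependent doors problem (Korman and Rodeh, 2017). Attempts there also fail silently, but the dependencies are known. In scheduling with online precedence constraints (Lassota et al., 2023), the graph is unknown, but available jobs are shown to the scheduler. Hidden orders have been learned from comparisons (Daskalakis et al., 2011), from indices of violated constraints (Bei et al., 2013), and from prefix scores (Afshani et al., 2019). Our agent has none of these signals. General algorithms for Markov decision processes with unobserved states are exponential in the horizon (Zhuo, Gupta and Nagarajan, 2026).

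**Our contributions.** We give a policy with regret $\widetilde O(\sqrt B+nJ^\star)$ on every hidden DAG, and we prove that both terms are necessary. For comparable costs, its leading term also removes the polynomial dependence on $n$ from the known-graph bound above. The main tool is a procedure that recovers the part of the graph dense enough to matter, together with its order, using only the times at which hiders are found. We also show that repeating vertices within a round, which is useless when the graph is known, separates polynomial from factorial regret.

## 2 Background

Let $\mathcal G$ be a DAG on $[n]$ and $\preceq$ its reachability order. Write ${\downarrow}i=\{j:j\preceq i\}$ and ${\uparrow}X=\{i:j\preceq i\text{ for some }j\in X\}$. A set is *initial* if it contains ${\downarrow}i$ whenever it contains $i$. A *schedule* is a linear extension, and a *search* is a prefix of a schedule. We write $s[k]$ for the first $k$ terms of $s$, and $x(S)=\sum_{i\in S}x_i$.

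For nonnegative weights $x$ and positive costs $d$, define
$$C(s;x,d)=\sum_{k=1}^{|s|}d_{s_k}\bigl(1-x(s[k-1])\bigr),\qquad J(s;x,d)=\frac{C(s;x,d)}{x(s)},$$
with $J=+\infty$ if $x(s)=0$. A schedule is *optimal* if it minimizes $\sum_kx_{s_k}d(s[k])$, or equivalently $C(s;x,d)$. We call SCHEDULING a routine that computes one for a given order.

**Fact 1** (Perrault et al., 2019, Theorem 1). *Every optimal schedule has a prefix that minimizes $J(\cdot\,;x,d)^+$ over all searches. The weights need not sum to one.*

### 2.1 Protocol

In each round, a fresh hider is placed at vertex $i$ with probability $w_i$. The agent plays a *word*: a sequence of vertices, possibly with repetitions. An attempt on $i$ is *effective* if every in-neighbor of $i$ has had an effective attempt earlier in the round. The round ends at the first effective attempt on the hider's vertex, which earns reward one, or at the end of the word. The agent observes its costs and the position of the find, if any. It does not observe which attempts were effective.

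Every attempt on $i$, effective or not, costs a fresh independent sample in $[0,1]$ with mean $c_i\ge1/\kappa$, where $\kappa\ge1$ is a power of two. The agent knows $n$, $\kappa$ and $B\ge1$. It does not know $\mathcal G$, $w$ or $c$. The notation $\widetilde O$ hides factors polynomial in $\kappa$ and $\log(2nB)$.

Let $C(s)=C(s;w,c)$ and $J^\star=\min_sJ(s;w,c)$, so that $1/\kappa\le J^\star\le n$. Let $F_B(\pi)$ be the expected reward of policy $\pi$ in rounds completed within the budget. The *regret* is $R_B(\pi)=F_B^\star-F_B(\pi)$, where $F_B^\star$ is the optimum for an agent who knows the graph and all distributions. Such an agent has no use for ineffective or repeated attempts, so this is the benchmark of Perrault et al. Their Proposition 1 gives $F^\star_B\le(B+n)/J^\star$.

Let $D(u)$ be the set of vertices that receive an effective attempt when the word $u$ is run to its end. This set is initial, and it can only grow when letters are inserted into $u$. Whether $i\in D(u)$ depends only on the letters in ${\downarrow}i$. Thus, if $u\setminus Z$ denotes $u$ with all letters of $Z$ deleted,
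$$D(u\setminus Z)=D(u)\setminus{\uparrow}Z.\tag{1}$$
A *pass* is the word $(1,2,\dots,n)$. Each pass appended to $u$ adds at least one vertex of ${\downarrow}i$ to $D(u)$, until $i$ itself is added.

**Example 1.** Take unit costs and an unknown path through $J$ of the $n$ vertices, with the hider always at its end. The oracle pays $J$ per hider. A random permutation succeeds with probability $1/J!$. A word of $J$ passes always succeeds, but has length $nJ$. We will see that every policy must pay order $nJ$ for each of its first $\Omega(J/\log n)$ hiders.

## 3 Surveying a hidden graph

### 3.1 Objective design

The whole graph cannot be learned in general, since a vertex with no weight above it never affects a find. We aim instead for the following sets.

**Definition 1** (Core). For $\theta>0$, the *core* $A_\theta(x,d)$ is the largest initial set $I$ maximizing $x(I)-\theta d(I)$. An initial set $I$ is *$\theta$-solid* for $(x,d)$ if $x(I\setminus I')\ge\theta d(I\setminus I')$ for every initial $I'$. We write $A_\theta$ for the core with weights $w$ and unit costs.

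The maximizers are closed under union, so the core is well defined. Comparing the core with its intersection with $I'$ shows that it is solid. Comparing it with its union with a solid set shows that it contains that set. Hence **the core is the largest $\theta$-solid set**. In particular, cores grow as $\theta$ decreases. They are the parametric form of the Sidney decomposition.

**Fact 2** (Sidney, 1975; see also Margot et al., 2003). *Some optimal schedule for $(x,d)$ has all the cores $A_\theta(x,d)$, $\theta>0$, as prefixes.*

Solidity is what makes a core learnable. If $k$ of its vertices remain unresolved, the hider lies above one of them with probability at least $\theta k$.

### 3.2 Algorithm and guarantees

In this section the hider may be absent with some probability. Fix $\theta\in(0,1]$, $L\ge1$ and a power of two $m\ge2$ such that $w([n])\le\theta m$. Put
$$\ell=1+\log_2m,\qquad \gamma=\frac1{8\ell^2},\qquad p=\frac{\gamma}{8m}.$$
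The *scales* are the $\ell$ numbers $1,2,4,\dots,m$. A set *drawn at rate* $\rho$ contains each vertex independently with probability $\rho$, and is drawn afresh for each word.

> **Algorithm 1: SURVEY$(\theta,m)$**
>
> **1. Unlock.** Start with the empty word $u$. Repeat the following *sweep* $\ell^2$ times: compute $\mathrm{RANK}(u,k)$, defined below, for every scale $k$, then append these $\ell$ permutations to $u$.
>
> **2. Find witnesses.** Play $u$ for $\lceil128L/\theta\rceil$ rounds, and let $\hat w_i$ be the frequency of finds at $i$. Play $u\setminus Z$ for $\lceil32mL/\theta\rceil$ rounds, with $Z$ drawn at rate $1/(2m)$. Let $E_i$ consist of the vertices never deleted in one of these rounds with a find at $i$. Set $\Gamma=\{i:\hat w_i\ge\theta/4,\ |E_i|\le m\}$.
>
> **3. Select.** Among unions of sets $E_i$ with $i\in\Gamma$, let $U$ be the largest maximizer of $\hat w(U\cap\Gamma)-\theta|U|/4$. If $|U|>8m$, return $\emptyset$.
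>
> **4. Sort.** For each $a\in U$, set $X=U$ and repeat the following $\lceil64\ell L/\theta\rceil$ times. Choose a uniformly random scale $k$, draw $R\subseteq X$ at rate $1/(2k)$, and play $(u\setminus\{a\})\,(u\setminus R)\,u$. If the hider is found at some $i\in\Gamma$ and $E_i\cap R$ is a singleton $\{j\}$, remove $j$ from $X$, and declare $a\preceq j$ exactly when the find occurred in the third factor.
>
> **Output:** $U$ and the declared order.

The subroutine $\mathrm{RANK}(u,k)$ runs, for all vertices $j$ in parallel, a binary search for a number $\hat\tau(j)\in[k]$. In each of its $\log_2k$ stages, vertex $j$ asks whether its number exceeds a threshold $g_j$. With $\mu=p\gamma\theta k$, the stage plays $\lceil128L/\mu\rceil$ words $uyz$, built as follows:

- Independent sets $Z$ and $R$ are drawn at rates $1/(2k)$ and $p$.
- The word $y$ consists of $\lceil2k\ln(1/p)\rceil$ passes with the letters of $Z$ deleted. Each $j\in R$ is also deleted from all passes after the $g_j$-th.
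- The word $z$ consists of $k$ passes with the letters of $Z$ deleted.

A find during $z$ is an *alarm*. Vertex $j$ is answered "yes" if the frequency of the event "alarm and $j\in R$" exceeds $3\mu/8$. The output lists all vertices in lexicographic order of $(\hat\tau(j),j)$.

An alarm suggests that some vertex of $R$ was withdrawn before it became available. The set $Z$ suppresses hiders with many locked ancestors, which would otherwise drown this signal. This lets us test all vertices at once.

**Theorem 1.** *SURVEY plays $O(L\ell^8m/\theta)$ words, of total length $O(L\ell^{11}nm/\theta)$. With probability at least $1-6n^2\ell^4e^{-L}$, it returns an initial set $U$ with*
$$A_\theta\subseteq U\subseteq A_{\theta/8},$$
*together with the exact restriction of $\preceq$ to $U$.*

The proof is in Appendix A. Step 2 uses the standard elimination decoder of group testing (Du and Hwang, 2000). Step 4 isolates one element by sampling at a random scale, in the manner of Valiant and Vazirani (1986).

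## 4 Online search-and-stop

Surveying first and searching afterwards is too expensive. An optimal search may contain very light vertices, and observing them takes many rounds. However, they matter only if searching all the denser part of the graph is nearly optimal and rarely fails. We therefore append experiments to such a search, and pay for them only when it fails.

Let $T=\lceil2\kappa B\rceil$, and let $L$ be a sufficiently large absolute constant times $\log(2nT)$. Put $\theta_r=2^{1-r}$ and $\lambda=\log_2(64\kappa)$. Level $r$ produces a set $U_r$ and an estimate $q_r$ of $1-w(U_r)$. For $r\le0$, set $U_r=\emptyset$ and $q_r=1$.

Each round begins with a *main search*. Let $N_i$ count earlier rounds in which $i$ belonged to the main search or to a calibration word (see Algorithm 2). Let $\bar w_i$ be the frequency of finds at $i$ in those rounds. Let $N_i'$ count all earlier attempts on $i$, and let $\bar c_i$ be their average cost. We use the optimistic estimates
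$$x_i=\Bigl(\sqrt{\bar w_i}+\sqrt{L/N_i}\Bigr)^2,\qquad d_i=\max\Bigl\{1/\kappa,\ \bar c_i-\sqrt{L/N_i'}\Bigr\},$$
with $d_i=1/\kappa$ if $N_i'=0$. The use of variance-sensitive optimism inside $J^+$ follows Perrault et al.

> **Algorithm 2: BLIND**
>
> For $r=1,2,\dots$:
>
> 1. Set $K=U_{r-\lambda}$, $q=q_{r-\lambda}$ and $\vartheta=\theta_{r-\lambda}=64\kappa\theta_r$. Let $m_r$ be the least power of two that is at least $(2q+\vartheta)/\theta_r$.
> 2. The *experiments* of this level are the words of SURVEY$(\theta_r,m_r)$ on $[n]\setminus K$, followed by $\lceil16L/\theta_r\rceil$ *calibration words*. Each calibration word is a schedule of the set $U$ that SURVEY returned.
> 3. While experiments remain, compute an optimal schedule $\sigma$ of $K$ for the current $(x,d)$, and its best prefix $s$. Put
> $$\alpha=J(s;x,d)^+,\qquad \beta=\max\left\{\frac{q}{2\kappa\vartheta},\ \frac{C(\sigma;x,d)}{1+2\kappa\vartheta|K|}\right\}.$$
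> If $\alpha\le\beta$, play the main search $s$. Otherwise, play the main search $\sigma$ followed by the next experiment.
> 4. Set $U_r=K\cup U$ and $q_r=\bigl((\sqrt{\hat q}-\sqrt{\theta_r}/4)^+\bigr)^2$, where $\hat q$ is the fraction of calibration rounds without a find.

A find during $\sigma$ is reported to SURVEY as an absent hider. An entirely empty word is skipped and treated as having no find. If inconsistent estimates make an instruction undefined, the policy acts arbitrarily.

### 4.1 Analysis

With high probability, every completed level $r$ satisfies
$$A_{\theta_r}\subseteq U_r\subseteq A_{\theta_r/8},\qquad q_r\le1-w(U_r)\le2q_r+\theta_r,\tag{2}$$
and from then on, for all $i\in U_r$,
$$w_i\le x_i\le\Bigl(\sqrt{w_i}+2\sqrt{L/N_i}\Bigr)^2\le2w_i+\theta_r/2,\qquad 1/\kappa\le d_i\le c_i.\tag{3}$$

The policy learns the order only inside the windows $U_h\setminus U_{h-\lambda}$. It never tests a vertex against one in a much denser core. The missing relations are not needed to compute $\sigma$.

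**Proposition 1.** *Suppose that levels $1,\dots,r$ returned correct orders and satisfy (2), and that (3) holds. An optimal schedule of $U_r$ for $(x,d)$ can then be computed with at most $r$ minimum cuts and $r$ calls to SCHEDULING, each on a known induced suborder of $\preceq$.*

The proof is in Appendix B. Planning therefore takes polynomial time when the hidden order is series-parallel (Lawler, 1978) or two-dimensional (Ambühl and Mastrolilli, 2009). The regret bound itself holds for every DAG.

**Theorem 2.** *For every DAG and every hider distribution,*
$$R_B(\mathrm{BLIND})=\widetilde O\bigl(\sqrt B+nJ^\star\bigr).$$

The proof is in Appendix C. Its key inequality is $\min\{\alpha,\beta\}\le J^\star$. The index $\alpha$ is optimistic if an optimal search stays inside the surveyed set, and $\beta$ is optimistic otherwise. Without knowing $J^\star$, the policy thus runs surveys only when $m_r=O(\kappa^2J^\star)$.

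### 4.2 Tightness of our regret bounds

**Theorem 3.** *Let $n\ge30$, $2\le J\le n$ and $B\ge1$ be integers, and let $\pi$ be any policy. Each bound below holds on some unit-cost instance with $n$ vertices and $J/3\le J^\star\le J$:*

*(a) $R_B(\pi)\ge\Omega\bigl(\min\{B/J,\ nJ/\log n\}\bigr)-2$, with an absolute implied constant.*

*(b) If $B\ge J^2$, then $R_B(\pi)\ge\sqrt B/544-1$, even when the graph is revealed.*

For unit costs, $R_B(\pi)\le B/J^\star$ always holds. When $B<J^2$, we have $\sqrt B\le nJ/\log n$, so (a) suffices. Up to an additive constant, Theorems 2 and 3 therefore give the minimax regret on this class as
$$\widetilde\Theta\bigl(\min\{B/J,\ \sqrt B+nJ\}\bigr).$$

Part (a) uses the family of Example 1. An agent who knows this family and is shown the graph has no regret, so the loss is due to hiding the graph. The same family shows why repetitions are needed.

**Proposition 2.** *In the setting of Theorem 3, a policy that never repeats a vertex within a round has regret at least $\min\{B,\ n\,J!/2\}/(2J)-2$ on some instance.*

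Both results are proved in Appendix D.

## 5 Conclusion and future work

We determined, up to logarithmic factors, the price of searching without the precedence graph. It is an additive $nJ^\star$ hiders, even though violations are never reported.

Our guarantees are theoretical, and the logarithmic powers in SURVEY are large. They also depend polynomially on $\kappa$, and we leave the sharp rate for widely varying costs open. Another direction is to let the prerequisites vary from one instance to the next.

## References

- P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, K. Mehlhorn. The query complexity of a permutation-based variant of Mastermind. *Discrete Applied Mathematics*, 2019.
- C. Ambühl, M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*, 2009.
- X. Bei, N. Chen, S. Zhang. On the complexity of trial and error. *STOC*, 2013.
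- C. Daskalakis, R. Karp, E. Mossel, S. Riesenfeld, E. Verbin. Sorting and selection in posets. *SIAM Journal on Computing*, 2011.
- D.-Z. Du, F. Hwang. *Combinatorial Group Testing and Its Applications*. World Scientific, 2000.
- T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
- A. Korman, Y. Rodeh. The dependent doors problem: An investigation into sequential decisions without feedback. *ICALP*, 2017.
- A. Lassota, A. Lindermayr, N. Megow, J. Schlöter. Minimalistic predictions to schedule jobs with online precedence constraints. *ICML*, 2023.
- E. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 1978.
- F. Margot, M. Queyranne, Y. Wang. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research*, 2003.
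- P. Perrault, V. Perchet, M. Valko. Finding the bandit in a graph: Sequential search-and-stop. *AISTATS*, 2019. arXiv:1806.02282.
- J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
- J. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 1975.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
- Z. Zhuo, A. Gupta, V. Nagarajan. Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260, 2026.
- Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

## A Proof of Theorem 1

Let $\hat a$ be the mean of $N$ independent Bernoulli$(a)$ variables. Chernoff's bound and the inequality $\mathrm{kl}(a',a)\ge(\sqrt{a'}-\sqrt a)^2$ give
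$$\mathbb P\Bigl[\bigl|\sqrt{\hat a}-\sqrt a\bigr|>\sqrt{L/N}\Bigr]\le2e^{-L}.\tag{4}$$
Write $A=A_\theta$. Solidity gives $|A|\le w(A)/\theta\le m$.

### A.1 Unlocking the core

For a fixed word $u$, let $D=D(u)$ and $k_i=|{\downarrow}i\setminus D|$. Define
$$H_k=\bigl\{j\notin D:\ w(\{i\succeq j:k_i\le k\})\ge\gamma\theta k\bigr\}.$$

**Lemma 1.** *With probability at least $1-2n\ell e^{-L}$, the output $v$ of $\mathrm{RANK}(u,k)$ satisfies $H_k\subseteq D(uv)$.*

*Proof.* For $j\notin D$, let $\tau(j)$ be the index of the first pass in which $j$ is effective when $u$ is followed by complete passes. If $j\in H_k$, then $\tau(j)\le k_j\le k$. The set $D\cup H_k$ is initial, and for $a\prec j$ outside $D$ we have $(\tau(a),a)<(\tau(j),j)$. It therefore suffices to show that $\hat\tau=\tau$ on $H_k$. Other letters of $v$ do no harm.

Fix a stage and $j\in H_k$. Consider one word of the stage, conditioned on $j\in R$.

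Suppose $\tau(j)>g_j$. Then $j\notin D(uy)$. If the hider is at some $i\succeq j$ with $k_i\le k$, and $Z$ misses ${\downarrow}i\setminus D$, it is found during $z$. The set $Z$ misses ${\downarrow}i\setminus D$ with probability at least $1/2$. So the alarm probability is at least $\gamma\theta k/2$.

Suppose $\tau(j)\le g_j$, and let $b=\lceil2k\ln(1/p)\rceil$. An alarm at $i$ requires $Z$ to miss ${\downarrow}i\setminus D$. It also requires that $k_i>b$ or that $R\setminus\{j\}$ meets ${\downarrow}i\setminus D$. Otherwise, the only relevant deletions in $y$ are attempts on $j$ after its first effective one, and $i\in D(uy)$. Since $te^{-t/(2k)}\le k$ for all $t\ge0$, the alarm probability is at most
$$\sum_iw_ie^{-k_i/(2k)}\bigl(pk_i+\mathbb I\{k_i>b\}\bigr)\le\theta m(pk+p)\le\gamma\theta k/4.$$

The event "alarm and $j\in R$" thus has probability at least $\mu/2$ in the first case, and at most $\mu/4$ in the second. Both $\sqrt{1/2}$ and $\sqrt{1/4}$ differ from $\sqrt{3/8}$ by more than $1/\sqrt{128}$. By (4), the answer is wrong with probability at most $2e^{-L}$. A union bound over vertices and stages finishes the proof. ∎

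**Lemma 2.** *If all calls to RANK succeed, then $A\subseteq D(u)$ after Step 1.*

*Proof.* Consider one sweep, and let $X=A\setminus D$ at its start. For each scale $k$, let $X_k=\{i\in X:k/2<k_i\le k\}$. These sets partition $X$. Let $k_i'$ be the value of $k_i$ after the sweep. The sweep adds $H_k$ to $D$, so
$$\sum_{i\in X_k}w_ik_i'\le\sum_{j\in X\setminus H_k}w(\{i\in X_k:i\succeq j\})\le\gamma\theta k|X|.$$
A vertex of $X_k$ with $k_i'>k_i/2$ has $k_i'>k/4$. Summing over scales, the vertices of $X$ whose count fails to halve have total weight at most $4\ell\gamma\theta|X|$.

A vertex whose count halves in $\ell$ consecutive sweeps ends with count zero. Hence the part $X'$ of $X$ still outside $D$ after $\ell$ sweeps satisfies
$$\theta|X'|\le w(X')\le4\ell^2\gamma\theta|X|=\theta|X|/2,$$
where the first inequality is solidity of $A$. As $|A|\le m<2^\ell$, nothing remains after $\ell^2$ sweeps. ∎

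### A.2 Selecting the set

Vertices outside $D(u)$ have $\hat w_i=0$. By (4), except with probability $2ne^{-L}$, every $i\in D(u)$ satisfies
$$w_i/2\le\hat w_i\le2w_i\ \text{ if }w_i\ge\theta/8,\qquad \hat w_i<\theta/4\ \text{ otherwise}.$$

By (1), ${\downarrow}i\subseteq E_i$ always holds. Suppose $i\in D(u)$, $w_i\ge\theta/8$ and $|{\downarrow}i|\le m$. Each deletion round removes a given $a\notin{\downarrow}i$ from $E_i$ with probability at least $\frac\theta8\cdot\frac12\cdot\frac1{2m}$. Thus $E_i={\downarrow}i$ for all such $i$, except with probability $n^2e^{-L}$.

It follows that $\Gamma\subseteq D(u)$, that $E_i={\downarrow}i$ for all $i\in\Gamma$, and that $\Gamma$ contains every $i\in A$ with $w_i\ge\theta/2$.

Let $x'$ equal $\hat w$ on $\Gamma$ and zero elsewhere. An initial set maximizing $x'(I)-\theta|I|/4$ has all its maximal elements in $\Gamma$. So Step 3 returns $U=A_{\theta/4}(x',\mathbf 1)$. This is a maximum closure problem for the known implications $i\in U\Rightarrow E_i\subseteq U$, $i\in\Gamma$, and is solved by a minimum cut (Picard, 1976).

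Let $I$ be initial and $Y=A\setminus I$. We have $w(Y)\ge\theta|Y|$, and the vertices lighter than $\theta/2$ contribute at most $\theta|Y|/2$. Hence $x'(Y)\ge\theta|Y|/4$. So $A$ is $\theta/4$-solid for $(x',\mathbf 1)$, and $A\subseteq U$. Conversely, solidity of $U$ gives
$$w\bigl(\Gamma\cap(U\setminus I)\bigr)\ge x'(U\setminus I)/2\ge\theta|U\setminus I|/8.\tag{5}$$
Therefore $U\subseteq A_{\theta/8}$ and $|U|\le8m$.

### A.3 Recovering the order

Suppose the hider is at $i\in\Gamma$ and ${\downarrow}i\cap R=\{j\}$. It is found during the word of Step 4, because $i\in D(u)$.

If $a\not\preceq j$, then $j\in D(u\setminus\{a\})$. Deleting $j$ from the second factor then has no effect, and the hider is found before the third. If $a\preceq j$, then $j$ has no effective attempt in the first two factors, and the hider is found in the third. So every declaration is correct.

Apply (5) with $I=[n]\setminus{\uparrow}X$. With probability at least $\theta|X|/8$, the hider is at some $i\in\Gamma$ for which $h=|{\downarrow}i\cap X|$ lies in $[1,m]$. With probability $1/\ell$, the chosen scale satisfies $k/2<h\le k$. Then $|{\downarrow}i\cap R|=1$ with probability at least $\frac h{2k}(1-\frac h{2k})\ge\frac18$. Each word therefore multiplies $\mathbb E|X|$ by at most $1-\theta/(64\ell)$. All pairs are resolved, except with probability $n^2e^{-L}$.

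The failure probabilities sum to at most $6n^2\ell^4e^{-L}$. Finally, $|u|\le n\ell^3$. Step 1 has at most $\ell^4$ stages, and a stage at scale $k$ plays $O(L\ell^4m/(\theta k))$ words of length $O(nk\ell^3)$. Steps 2 and 4 play $O(L\ell m/\theta)$ words of length $O(n\ell^3)$. This gives the stated totals. ∎

## B Proof of Proposition 1

Let $P(\theta)$ be the core for $(x,d)$ in the order induced on $U_r$.

If $\theta\ge\theta_r$, then $A_\theta\subseteq U_r$. Since $x\ge w$ and $d\le1$, this set is $\theta$-solid for $(x,d)$. Hence $A_\theta\subseteq P(\theta)$.

For $h\le r$ and initial $I$, the set $Y=P(4\kappa\theta_h)\setminus I$ satisfies
$$2w(Y)+\theta_r|Y|/2\ge x(Y)\ge4\kappa\theta_hd(Y)\ge4\theta_h|Y|.$$
Thus $w(Y)\ge\theta_h|Y|$, and $P(4\kappa\theta_h)\subseteq A_{\theta_h}\subseteq U_h$.

Put $P_h=P(4\kappa\theta_h)$ for $0\le h<r$, and $P_r=U_r$. Then $P_0\subseteq A_2=\emptyset$. Since $\theta_{h-\lambda}/8=4\kappa\theta_{h-1}$, the two inclusions above and (2) give
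$$U_{h-\lambda}\subseteq P_{h-1}\subseteq P_h\subseteq U_h\cap U_r\qquad(1\le h\le r).$$
Level $h$ revealed the order on $U_h\setminus U_{h-\lambda}$. For $h<r$, we can therefore compute $P_h$ by a maximum closure problem on $(U_h\cap U_r)\setminus U_{h-\lambda}$. We also know the order on every layer $P_h\setminus P_{h-1}$.

By Fact 2, some optimal schedule lists the layers consecutively. Among such schedules, the objective is a constant plus the sum of the objectives of the layers. Concatenating optimal schedules of the layers is thus optimal. ∎

## C Proof of Theorem 2

### C.1 The high-probability event

Completing level $r$ takes at least $1/\theta_r$ nonempty rounds. So $O(\log T)$ levels begin before the $T$-th attempt, and each has $m_r=O(T)$.

Assume that all estimates so far are correct. At level $r$, we have $K\subseteq A_{\vartheta/8}\subseteq A_{\theta_r}$ and $w([n]\setminus K)\le\theta_rm_r$. After $\sigma$, an experiment behaves as a word in the graph induced on $[n]\setminus K$. For $\theta\le\theta_r$, the core of that graph is $A_\theta\setminus K$. The decision to experiment precedes the draw of the hider, so SURVEY receives independent samples.

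Theorem 1 now gives the first part of (2), and (4) applied to the calibration rounds gives the second. Calibration also ensures $N_i\ge16L/\theta_r$ on $U_r$. We apply (4) to each $\bar w_i$ and Hoeffding's inequality to each $\bar c_i$, for every count up to $T$. This gives (3) and $c_i-d_i\le2\sqrt{L/N_i'}$. By the choice of $L$, the probability that any of these estimates or survey steps fails before the $T$-th attempt is at most $1/T$.

Let $\nu$ be the first round at whose start the budget has been exceeded, at least $T$ attempts have been made, or such a failure has occurred. All sums below are over $t<\nu$. For the analysis, we let each of these rounds run to completion.

### C.2 Optimism

**Lemma 3.** *In every round $t<\nu$, $\min\{\alpha,\beta\}\le J^\star$.*

*Proof.* By (3), every search $s'$ in $K$ satisfies
$$C(s';x,d)\le C(s';w,d)\le C(s').\tag{6}$$
Put $\rho=\kappa\vartheta$ and $P=A_\rho(w,c)$. Since $c_i\ge1/\kappa$, the set $P$ is $\vartheta$-solid for unit costs, so $P\subseteq A_\vartheta\subseteq K$. By Facts 1 and 2, some optimal search $s^\star$ is a prefix of a schedule that begins with $P$.

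If $s^\star$ lies within $P$, then Fact 1 and (6) give $\alpha\le J(s^\star;x,d)^+\le J^\star$.

Otherwise, write $s^\star=s'y$, where $s'$ lists $P$ and $y$ is nonempty. Let $Q=1-w(P)$ and $z=w(y)\le Q$. Since $C(s')\ge J^\star w(P)$,
$$C(s^\star)-C(s')\le J^\star z.$$
If $z=0$, the left side equals $Qc(y)$, so $Q=0$. Suppose $z>0$. By the definition of $P$, each prefix $y'$ of $y$ has $w(y')\le\rho c(y')$. In particular $c(y)\ge z/\rho$, and
$$C(s^\star)-C(s')=\sum_kc_{y_k}\bigl(Q-w(y[k-1])\bigr)\ge\int_0^{z/\rho}(Q-\rho h)\,dh\ge\frac{zQ}{2\rho}.$$
In both cases, $q\le1-w(K)\le Q\le2\rho J^\star$.

Extend $s'$ to a schedule $\sigma'$ of $K$. Optimality of $\sigma$ and (6) give
$$C(\sigma;x,d)\le C(\sigma')\le C(s^\star)+Q|K|\le J^\star(1+2\rho|K|).$$
Both terms defining $\beta$ are therefore at most $J^\star$. ∎

If an experiment is played at level $r$, then $\beta\le J^\star$. Hence $q\le2\kappa\vartheta J^\star$, and
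$$m_r\le128\kappa(4\kappa J^\star+1)=\widetilde O(J^\star).$$
Each level adds at most $8m_r$ vertices. So the union of all the sets $U_r$ has size $\widetilde O(J^\star)$.

### C.3 Summing the gaps

Let $s_t$ be the main search of round $t$. Let $\Delta_t$ be the conditional expected cost of the round divided by $J^\star$, minus its conditional expected reward. With $s=s_t$ and the current estimates, define
$$e_t^w=(x-w)(s),\qquad e_t^c=\sum_k(c-d)_{s_k}\bigl(1-w(s[k-1])\bigr).$$
Expanding the definition of $C$ gives $C(s_t)-C(s_t;x,d)\le e_t^c+|s_t|e_t^w$.

In a round without an experiment, Lemma 3 gives $C(s_t;x,d)\le J^\star x(s_t)$. Therefore
$$\Delta_t\le e_t^c/J^\star+\bigl(1+|s_t|/J^\star\bigr)e_t^w.\tag{7}$$

In a round with experiment $y_t$, Lemma 3 gives $C(s_t;x,d)\le J^\star(1+2\kappa\vartheta|K|)$. The main search fails with probability at most $\theta_rm_r$. So $\Delta_t$ is at most the right side of (7) plus
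$$128\kappa^2\theta_r|K|+\theta_rm_r\bigl(1+|y_t|/J^\star\bigr).\tag{8}$$

*Experiments.* Including calibration, a level has $\widetilde O(m_r/\theta_r)$ experiments, of total length $\widetilde O(nm_r/\theta_r)$. The sum of (8) over a level is thus
$$\widetilde O\bigl(|K|m_r+m_r^2+nm_r^2/J^\star\bigr)=\widetilde O(nJ^\star).$$
The same bound holds for the sum over all $O(\log T)$ levels.

*Weights.* If $w(s_t)\le1/2$, then $C(s_t)\ge|s_t|/(2\kappa)$. Otherwise, $C(s_t)\ge J^\star/2$, while $|s_t|=\widetilde O(J^\star)$. In both cases $|s_t|=\widetilde O(C(s_t))$. The main searches make at most $T+n$ attempts in total, so $\mathbb E\sum_t|s_t|=\widetilde O(T+n)$.

Let $M_i\le T$ count the rounds with $i\in s_t$. In these rounds $N_i$ takes distinct positive values. By (3), Cauchy–Schwarz and $\sum_iw_i=1$,
$$\sum_te_t^w\le\sum_i\Bigl(8\sqrt{Lw_iM_i}+4L(1+\ln T)\Bigr)\le8\sqrt{L\sum_t|s_t|}+\widetilde O(n).$$
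By Jensen's inequality, the weight terms in (7) contribute $\widetilde O(\sqrt B+n)$ in expectation.

*Costs.* The quantity $e_t^c$ is the conditional expectation of the sum of $c_i-d_i$ over the attempts actually made in $s_t$. If $M_i'$ counts the attempts on $i$ in main searches, then
$$\mathbb E\sum_te_t^c\le\mathbb E\sum_{i:M_i'>0}\Bigl(1+4\sqrt{LM_i'}\Bigr)=\widetilde O\Bigl(J^\star+\sqrt{J^\star(T+n)}\Bigr),$$
because only $\widetilde O(J^\star)$ vertices are involved.

Combining the three bounds gives $\mathbb E\sum_t\Delta_t=\widetilde O(\sqrt B+nJ^\star)$.

### C.4 From gaps to regret

By the Hoeffding–Azuma inequality, $T$ attempts cost at most $B$ with probability at most $e^{-B/\kappa}$. So the rounds $t<\nu$ cost more than $B$ in total, except with probability $1/T+e^{-B/\kappa}$. All of them but the last end within the budget. Consequently,
$$F_B(\mathrm{BLIND})\ge\frac B{J^\star}\Bigl(1-\frac1T-e^{-B/\kappa}\Bigr)-\mathbb E\sum_t\Delta_t-1\ge\frac B{J^\star}-\mathbb E\sum_t\Delta_t-\kappa^2-2.$$
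The theorem follows from $F_B^\star\le(B+n)/J^\star$ and $J^\star\ge1/\kappa$. ∎

## D Proofs of Theorem 3 and Proposition 2

With unit costs, the agent receives no information during a round until it ends. We may therefore assume that it chooses each word in advance, truncates it to the remaining budget, and spends exactly $B$. Every word has expected cost at least $J^\star$ times its expected reward, so $F_B^\star\le B/J^\star$.

When an optimal search is repeated, the find times form a renewal process with mean gap $J^\star$. Wald's identity gives $F_B^\star\ge B/J^\star-1$. It remains to bound $B/J^\star-F_B(\pi)$ from below, on average over a random instance.

### D.1 A hidden path

Choose a uniformly random sequence of $J$ distinct vertices and join them into a path. Leave the other vertices isolated, and always place the hider at the end of the path. Then $J^\star=J$, and a word succeeds exactly when it contains the path as a subsequence. Put
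$$t_0=\frac{nJ}{2e^2},\qquad k=1+\Bigl\lfloor\frac{J-1}{3\log_2n}\Bigr\rfloor,\qquad b=\min\{B,\lfloor kt_0\rfloor\}.$$
There are at least $(n/e)^J$ possible paths. A fixed word of length $t\le t_0$ therefore succeeds with probability at most
$$\binom tJ\Bigl(\frac en\Bigr)^J\le\Bigl(\frac t{2t_0}\Bigr)^J\le2^{-J}\frac t{t_0}.$$

Fix the policy's internal randomness. Its behavior is then determined by the list of times of earlier finds. There are at most $(b+1)^{k-1}$ lists of fewer than $k$ times in $[b]$. Each list determines the words played after its last find and up to time $b$, as long as no further find occurs. The probability that one of these fixed words succeeds within its first $t_0$ letters is at most $2^{-J}b/t_0\le k2^{-J}$. Since $k\le2^{k-1}$ and $2(b+1)\le n^3$, the union over all lists has probability at most
$$(b+1)^{k-1}k2^{-J}\le n^{3(k-1)}2^{-J}\le\tfrac12.$$

Outside this event, each of the first $k$ finds that occurs by time $b$ ends a round longer than $t_0$. As $b\le kt_0$, there are then at most $b/t_0\le b/(2J)$ finds by time $b$. There are at most $1+(B-b)/J$ later finds, and there are never more than $B/J$ finds in total. Hence, on average over the path,
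$$B/J-F_B(\pi)\ge\frac b{4J}-\frac12.$$
Since $kt_0/J=\Omega(nJ/\log n)$, this proves Theorem 3(a).

A word of $t$ *distinct* letters succeeds with probability $\binom tJ/\bigl(J!\binom nJ\bigr)\le t/(n\,J!)$. With probability at least $1/2$, a policy without repetitions thus finds nothing in its first $b'=\min\{B,n\,J!/2\}$ attempts. The same accounting gives $B/J-F_B(\pi)\ge b'/(2J)-1/2$, which proves Proposition 2. ∎

### D.2 A known edgeless graph

We use an Assouad-type construction. Let $m=2\lfloor J/2\rfloor$ and $\varepsilon=m/(34\sqrt B)\le1/34$. For uniformly random signs $v_1,\dots,v_{m/2}$, set
$$w_{2h-1}=\frac{1+\varepsilon v_h}m,\qquad w_{2h}=\frac{1-\varepsilon v_h}m,$$
and give the other vertices weight zero.

First consider any distribution on $[m]$ with entries at most $(1+\varepsilon)/m$. We claim that some search of all of $[m]$ is optimal. A search of $j$ of these vertices has ratio at least
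$$\frac m{1+\varepsilon}-\frac{j-1}2\ge\frac{3m}4-\frac{j-1}2.$$
For $j\le m/2$, this is at least $(m+1)/2$, the average ratio of the full searches. For $j>m/2$, it is at least $m/4$. Completing such a search in decreasing order of weight adds cost at most $(m-j+1)/2\le m/4$ per unit of added reward, so it does not increase the ratio. This proves the claim.

It follows that, for every $v$,
$$J^\star=\frac{m+1}2-\frac{\varepsilon m}4\in[J/3,J].$$

Let $\bar v_t$ be the posterior mean of $v$ before round $t$, and let $\eta_t=\frac2m\sum_h|\bar v_{t,h}|$. The posterior mean of $w$ is at $\ell_1$-distance $\varepsilon\eta_t$ from the uniform distribution on $[m]$. By the claim, its optimal ratio $\bar J_t$ satisfies
$$\frac{m+1}2-\frac{\varepsilon\eta_tm}2\le\bar J_t\le m.$$
The posterior expectation of $\text{cost}/J^\star-\text{reward}$ in a round is always nonnegative. When $\eta_t\le1/4$, it is at least the expected cost times $1/J^\star-1/\bar J_t\ge\varepsilon/(8m)$. Summing over rounds gives, on average over $v$,
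$$B/J^\star-F_B(\pi)\ge\frac{\varepsilon B}{8m}\,\mathbb P\Bigl[\max_t\eta_t\le\tfrac14\Bigr].\tag{9}$$

Let $\mathbb P_v$ be the law of the transcript, and let $v^h$ be $v$ with sign $h$ flipped. A round contributes to $\mathrm{KL}(\mathbb P_v\Vert\mathbb P_{v^h})$ only if its word meets pair $h$. It then contributes at most $\frac{2\varepsilon}m\ln\frac{1+\varepsilon}{1-\varepsilon}\le6\varepsilon^2/m$. A word containing $j$ distinct vertices of $[m]$ has expected cost at least $j/3$. Thus
$$\sum_h\mathrm{KL}(\mathbb P_v\Vert\mathbb P_{v^h})\le18\varepsilon^2B/m.$$

At the end of the run, $\mathbb E|\bar v_h|$ equals the total variation distance between the transcript laws given $v_h=1$ and given $v_h=-1$. Convexity and Pinsker's inequality yield $\mathbb E\eta_{\rm end}\le\sqrt{18}\,\varepsilon\sqrt B/m\le1/8$. Since $(\eta_t)$ is a nonnegative submartingale, Doob's inequality shows that the probability in (9) is at least $1/2$. The right side of (9) is therefore at least $\sqrt B/544$, which proves Theorem 3(b). ∎
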